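# Orbit Maps versus Conditionals in Markov Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how far the symmetrisation framework of Cornish (2024) can be extended. That framework rests on *orbit maps*, which are quotients by group actions that are stable under products. They always exist for continuous Markov kernels, and the measurable case was left open. We show that no Markov category containing the Borel kernels has both conditionals and an orbit map for an irrational rotation, whatever objects and morphisms it adds. Under a mild hypothesis, containing the continuous kernels is already enough. The same argument shows that no such category has both conditionals and function spaces. For Borel actions of Polish groups we find the exact boundary: an orbit map can coexist with conditionals if and only if one exists in $\mathsf{Stoch}$, and if and only if the action has a universally measurable canonical form. Finally, we construct a positive Markov category that contains all Borel kernels and admits all orbit maps.

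## 1 Introduction

Symmetrisation modifies a neural network so that it respects the action of a group $G$. For a stochastic network, modelled as a Markov kernel $k : X \to Y$, the requirement is
$$k(dy|g\cdot x) = g\cdot k(dy|x).$$
Cornish (2024) gave a method for upgrading $H$-equivariance to $G$-equivariance along a homomorphism $\varphi : H \to G$. It is formulated in a general Markov category, and recovers canonicalisation (Kaba et al., 2023) and probabilistic symmetrisation (Kim et al., 2023). Its central step (Theorem 5.1 there) takes a *coset map* $q : G \to G/H$ and replaces an $H$-equivariant $k$ by the unique $k^\sharp$ with
$$k^\sharp(q(g), x) = g\cdot k(g^{-1}\cdot x). \tag{1}$$

**Orbit maps.** Coset maps are instances of orbit maps, so the reach of (1) depends on which orbit maps exist. Cornish (2024, Theorem 3.40) proves that all of them exist in $\mathsf{TopStoch}$, the category of continuous kernels. He leaves the question open for $\mathsf{Meas}$ and $\mathsf{Stoch}$, the categories of measurable functions and kernels. The invariant $\sigma$-algebra provides a quotient there (Moss and Perrone, 2023), and the issue is stability under products.

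$\mathsf{TopStoch}$ does not have *conditionals*, which are needed for Bayesian inversion and for reversing a stochastic process. The natural improvement would be a larger category that has them and still admits all orbit maps.

**A general obstruction.** Our main result, Theorem 3.5, rules this out. A Markov category that has conditionals and contains the Borel kernels has no coset map for an injective homomorphism $\mathbb Z \to \mathrm{SO}(2)$. The same holds if it contains only the continuous kernels, provided an equation with an integer input can be checked one integer at a time. The new morphisms of the category need not be kernels of any kind.

The classical ancestors of this result are Vitali's set and the nonexistence of proper regular conditional distributions for tail $\sigma$-algebras (Blackwell and Dubins, 1975). Those arguments use countable additivity or measurability of the object being ruled out. Neither is available here.

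**Function spaces.** Aumann (1961) showed that $\mathsf{Meas}$ lacks function spaces, and quasi-Borel spaces were introduced to supply them (Heunen et al., 2017). Quasi-Borel spaces lack conditionals, as does any model of name generation satisfying the *privacy equation* (Sabok et al., 2021, Proposition 5.2; Fritz et al., 2023, Section 3). Theorem 3.5 needs no such equation: no extension of the Borel kernels with function spaces has conditionals.

**The exact boundary.** Theorem 4.2 determines which Borel actions of Polish groups can have an orbit map in the presence of conditionals. We call these actions *tame*. They are also exactly the actions that have orbit maps in $\mathsf{Meas}$ and in $\mathsf{Stoch}$, which answers Cornish's question. That some actions fail in these two categories is closely related to the known failure of products to distribute over intersections of $\sigma$-algebras (Steinicke, 2020). The harder direction is that every tame action succeeds.

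Theorem 5.2 shows that all orbit maps become available if conditionals are weakened to *positivity*, the axiom used by Cornish. The table summarises the situation, with "tame" referring to Borel actions of Polish groups.

| Category | Kernels contained | Positive | Conditionals | Orbit maps |
|---|---|---|---|---|
| $\mathsf{TopStoch}$ | continuous | yes | no | all (Cornish, 2024) |
| $\mathsf{Stoch}$ | Borel | yes | no | exactly the tame |
| $\mathsf{AnStoch}$ (Section 5) | Borel | yes | no | all |
| $\mathsf{UStoch}$ (Section 4) | Borel | yes | yes | exactly the tame |
| any with conditionals | Borel | yes | yes | at most the tame |

**Outline.** Section 2 gives background. Section 3 proves the obstruction, Section 4 gives the classification, and Section 5 constructs $\mathsf{AnStoch}$. Section 6 contains examples. Longer proofs are in the Appendix.

## 2 Background on Markov categories

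We follow the conventions of Cho and Jacobs (2019) and Fritz (2020). A *state* is a morphism out of the unit $I$, and $\mathsf C_{\det}$ is the subcategory of deterministic morphisms of $\mathsf C$. We write $2 = \{0,1\}$.

### 2.1 Conditionals and positivity

A *conditional* of $f : A \to X\otimes Y$ is a morphism $r : X\otimes A \to Y$ such that $f(a)$ is recovered by drawing $x$ from its first marginal and then drawing $y \sim r(x,a)$. A Markov category *has conditionals* if every such $f$ has one. It is then positive (Fritz, 2020, Lemma 11.24).

We use positivity in an equivalent form (Fritz et al., 2023, Theorem 2.8): if one marginal of $f : A \to X\otimes Y$ is deterministic, then $f$ is the independent product of its marginals given $A$.

### 2.2 Groups and orbits

Groups and actions are defined in $\mathsf C_{\det}$. A morphism $k$ out of $X$ is *invariant* if $k(g\cdot x) = k(x)$ as morphisms out of $G\otimes X$. A state $\mu$ is *invariant* if drawing $x\sim\mu$ and returning $g\cdot x$ is the constant morphism $\mu$ out of $G$. A group is *compact* if it has a state that is invariant under left multiplication.

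**Definition 2.1** (Cornish, 2024). An *orbit map* for an action of $G$ on $X$ is a deterministic invariant $q : X\to Q$ such that every morphism $X\otimes Y\to Z$ that is invariant in its first input factors uniquely through $q\otimes \mathrm{id}_Y$. A *$\varphi$-coset map* is an orbit map for the action $h\cdot g = g\,\varphi(h)^{-1}$ of $H$ on $G$.

### 2.3 Extensions

Let $\mathsf{BorelStoch}\subseteq\mathsf{Stoch}$ be the full subcategory of standard Borel spaces. Let $\mathsf{PolStoch}\subseteq\mathsf{TopStoch}$ be the full subcategory of Polish spaces.

**Definition 2.2.** Let $\mathsf B$ be either of these. An *extension* of $\mathsf B$ is a Markov category $\mathsf C$ with a faithful strong symmetric monoidal functor $\mathsf B\to\mathsf C$ that preserves copying. It has *case analysis* if two morphisms $f,f' : \mathbb N\otimes A\to Z$ are equal whenever $f(n,-) = f'(n,-)$ for every $n\in\mathbb N$.

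We suppress the functor from the notation. It need not be full, and need not preserve limits or colimits.

**Example 2.3.** An extension has case analysis whenever each $\mathbb N\otimes A$ is the coproduct of copies of $A$ under the obvious inclusions, as in $\mathsf{TopStoch}$ and $\mathsf{Stoch}$. Case analysis for $\mathbb N$ gives it for every nonempty countable discrete space, since these are retracts of $\mathbb N$.

### 2.4 Sampling procedures

We write string diagrams as sampling procedures, in which each occurrence of a morphism is a separate call. Inputs denote wires and are not assumed to range over points. In any Markov category we may reorder steps that do not depend on each other, insert or delete unused steps, and merge calls of a deterministic morphism at the same argument. In an extension we may also replace a block of steps from $\mathsf B$ by another block with the same composite.

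A *claim* is a $2$-valued function of finitely many variables or inputs whose types are countable discrete spaces. It holds *almost surely* (a.s.) if the procedure returning it is the constant morphism $1$. This remains true when further steps are added, including steps that supply the inputs.

**Lemma 2.4.** *In a positive extension, the following hold.*

1. *Any logical consequence of finitely many a.s. claims holds a.s.*
2. *If $u = v$ a.s., then the procedures returning $u$ and $v$ are equal.*
3. *Assume case analysis. Let $\rho$ be a distribution of full support on a countable discrete space $N$, and let $p : N\otimes A\to 2$. If $p\circ(\rho\otimes\mathrm{id}_A)$ is constantly $1$, then so is $p$.*

*Proof.* See Appendix A. ∎

## 3 An obstruction to orbit maps

### 3.1 Motivating idea

Let $\mathbb T = \mathbb R/\mathbb Z\cong \mathrm{SO}(2)$, fix an irrational $\theta$, and define $\varphi : \mathbb Z\to\mathbb T$ by $\varphi(n) = n\theta$. Draw $x$ uniformly from $\mathbb T$, and draw $y$ from the conditional distribution of $x$ given its coset. Then $x = y+n\theta$ for a random integer $n$. Rotating $x$ by a multiple of $\theta$ changes neither its distribution nor its coset, so $n$ is "uniform on $\mathbb Z$".

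This is not yet a contradiction, because a state in an extension need not be a countably additive measure. We first show that such a state is nevertheless impossible.

### 3.2 Compactness

**Proposition 3.1.** *The group $\mathbb Z$ is not compact in any extension of $\mathsf{BorelStoch}$ or $\mathsf{PolStoch}$.*

*Proof.* We first construct $f : \mathbb Z^2\to 2$ such that every row $f(a,-)$ is periodic with mean $1/3$, and every column $f(-,b)$ is periodic with mean $2/3$. List all rows and columns in one sequence and fill them in turn. When a line is reached, only finitely many of its entries have been fixed. Choose $L\ge 1$ at least as large as their number, such that they all lie in an interval of $3L$ positions. Complete this interval so that it contains exactly $L$ ones for a row, or $2L$ ones for a column. Then extend periodically.

Suppose $\lambda : I\to\mathbb Z$ is invariant, and let $\beta = f\circ(\lambda\otimes\lambda)$. Write $p(a)$ for the period chosen for row $a$. By invariance, $\beta$ equals
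$$a\sim\lambda\qquad u\sim\mathrm{Unif}\{1,\dots,p(a)\}\qquad b\sim\lambda\qquad \text{return } f(a,u+b).$$
Move the step for $b$ before the step for $u$. The last two steps now form an ordinary kernel $\mathbb Z^2\to 2$, which is constantly $\mathrm{Bernoulli}(1/3)$. Hence $\beta = \mathrm{Bernoulli}(1/3)$. The same argument with columns gives $\beta = \mathrm{Bernoulli}(2/3)$, contradicting faithfulness. ∎

The array is in the spirit of Sierpiński's counterexample to the interchange of integrals. The proposition can also be deduced from the theorem that every permutation of $\mathbb Z^2$ is a finite composite of row and column slides (Abért, 2002; Komjáth, 2002).

### 3.3 General approach

Write $\mathbb Z_\bot = \mathbb Z\sqcup\{\bot\}$, with $n+\bot = \bot$.

**Definition 3.2.** Let $\mathbb Z$ act on an object $X$ of an extension. An *offset map* is a deterministic $\ell : X\otimes X\to\mathbb Z_\bot$ such that
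$$\ell(n\cdot x,y) = n+\ell(x,y),\qquad \ell(x,x) = 0.$$
Its *orbit test* is $e(x,y) := \mathbb 1[\ell(x,y)\neq\bot]$.

The orbit test is invariant in its first input. A free Borel action has a Borel offset map, which returns the $n$ with $x = n\cdot y$ if there is one, and $\bot$ otherwise.

**Proposition 3.3.** *In an extension with conditionals, let $\mathbb Z$ act on $X$ with an invariant state $\mu$ and an offset map $\ell$. Then the orbit test does not factor through $q\otimes\mathrm{id}_X$ for any deterministic invariant $q : X\to Q$.*

*Proof.* Suppose $e = e'\circ(q\otimes\mathrm{id}_X)$. Let $r : Q\to X$ be a conditional of the state $(q(x),x)$, where $x\sim\mu$. Consider
$$x\sim\mu\qquad z\sim q(x)\qquad y\sim r(z)\qquad n\sim\ell(x,y).$$
Since $q$ is deterministic, returning $e(x,y)$ is the same as returning $e'(z,y)$. By the choice of $r$, the pair $(z,y)$ is distributed as $(q(x),x)$. So this is also the same as returning $e(x,x) = 1$. Hence $n\neq\bot$ a.s.

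Now add an input $g$ of type $\mathbb Z$. We have $g+\ell(x,y) = \ell(g\cdot x,y)$ and $q(x) = q(g\cdot x)$. The procedure returning $g+n$ can therefore be rewritten to use $x$ only through $g\cdot x$. Since $\mu$ is invariant, it equals the procedure returning $n$.

Let $\tau : \mathbb Z_\bot\to\mathbb Z$ fix the integers and send $\bot$ to $0$. By Lemma 2.4, $g+\tau(n) = \tau(g+n)$ a.s., and the procedures returning these two values are equal. The distribution of $\tau(n)$ is thus an invariant state on $\mathbb Z$, contradicting Proposition 3.1. ∎

### 3.4 Main result

Let $\mathbb Z$ act on $\mathbb T$ by $n\cdot x = x+n\theta$. Its Borel offset map is discontinuous, so one might hope to avoid Proposition 3.3 by starting from continuous kernels. However, conditionals force an offset map to exist.

**Proposition 3.4.** *This action has an offset map in every extension of $\mathsf{PolStoch}$ with conditionals and case analysis.*

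*Proof.* See Appendix B. ∎

**Theorem 3.5.** *Let $\mathsf C$ be an extension of $\mathsf{BorelStoch}$, or an extension of $\mathsf{PolStoch}$ with case analysis. If $\mathsf C$ has conditionals, then:*

1. *There is no $\varphi$-coset map in $\mathsf C$.*
2. *There is a $\mathbb Z$-invariant $k : \mathbb T\to 2$ for which (1) has no solution $k^\sharp$, whichever deterministic $\mathbb Z$-invariant morphism is used as $q$.*
3. *The exponential $2^{\mathbb T}$ does not exist in $\mathsf C_{\det}$.*

*Proof.* In both cases the action has an offset map, and Lebesgue measure is an invariant state. Each part now reduces to Proposition 3.3.

1. The action defining coset maps is $(n,x)\mapsto x-n\theta$, which has the same invariant morphisms as ours. So $e$ would factor through $q\otimes\mathrm{id}$ for any coset map $q$.
2. The offset maps we constructed have the form $\ell(x,y) = d(x-y)$. Put $k(x) := \mathbb 1[d(-x)\neq\bot]$. Let $\mathbb T$ act on itself by translation and on $2$ trivially. Then (1) reads $k^\sharp(q(g),x) = e(g,x)$.
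3. If the exponential exists, then $e = \mathrm{ev}\circ(q\otimes\mathrm{id})$ for a deterministic $q : \mathbb T\to 2^{\mathbb T}$. Since $e$ is invariant in its first input, uniqueness of currying makes $q$ invariant. ∎

**Remark 3.6.** The theorem limits coset maps and the correspondence (1). One can still symmetrise along this particular $\varphi$ by ignoring the $\mathbb Z$-equivariance and using the Haar measure of $\mathbb T$. Along $I\to\mathbb Z$, however, Cornish's method needs an equivariant base case $\gamma : X\to\mathbb Z$. If $X$ has an invariant state $\mu$, then no extension supplies one, since $\gamma\circ\mu$ would contradict Proposition 3.1.

## 4 Actions that admit orbit maps

Let a Polish group $G$ act in a Borel way on a standard Borel space $X$. For $s,s'\in 2^{\mathbb N}$, write $s\,E_0\,s'$ if they differ in only finitely many places.

**Definition 4.1.** The action is *tame* if there is no Borel $\iota : 2^{\mathbb N}\to X$ such that
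$$s\,E_0\,s'\iff G\cdot\iota(s) = G\cdot\iota(s').$$
A *canonical form* is an invariant function $\sigma : X\to X$ with $\sigma(x)\in G\cdot x$ for all $x$.

Let $\mathsf{UStoch}$ be the category of universally measurable subsets of standard Borel spaces and universally measurable kernels. It is an extension of $\mathsf{BorelStoch}$ with conditionals (Appendix C.3).

**Theorem 4.2.** *The following are equivalent.*

1. *The action is tame.*
2. *It has a universally measurable canonical form.*
3. *It has an orbit map in $\mathsf{UStoch}$.*
4. *It has an orbit map in some extension of $\mathsf{BorelStoch}$ with conditionals.*
5. *It has an orbit map in $\mathsf{Stoch}$.*
6. *It has an orbit map in $\mathsf{Meas}$.*

*Proof.* See Appendix C. ∎

A single category therefore attains the limit for all of these actions at once. Moreover, an orbit map can coexist with conditionals only when the inputs could already have been canonicalised.

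Tameness is the dividing line in the Glimm–Effros dichotomies of Harrington et al. (1990) and Hjorth and Kechris (1995). Our proof uses their methods, and we claim no novelty for the equivalence of the first two conditions.

## 5 A Markov category with all orbit maps

We now show that conditionals cannot be replaced by positivity in the first part of Theorem 3.5. The idea is to compare distributions on a quotient by couplings, as in the shift-coupling of Thorisson (1996).

Let $E$ be an analytic equivalence relation on a standard Borel space. Write $\mu\approx_E\nu$ if some coupling $\pi$ of $\mu$ and $\nu$ has $\pi(E) = 1$.

**Definition 5.1.** The category $\mathsf{AnStoch}$ has the following components.

- Objects are pairs $(X,E)$ of a standard Borel space and an analytic equivalence relation on it.
- Morphisms $(X,E)\to(Y,F)$ are Borel kernels $k$ such that $x\,E\,x'$ implies $k(x)\approx_F k(x')$. We identify $k$ and $k'$ if $k(x)\approx_F k'(x)$ for all $x$.
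- The monoidal product is $(X\times Y,E\times F)$. Composition and the structure morphisms come from $\mathsf{BorelStoch}$.

**Theorem 5.2.** *$\mathsf{AnStoch}$ is a positive Markov category that contains $\mathsf{BorelStoch}$ as a full subcategory and admits all orbit maps.*

*Proof.* See Appendix D. ∎

Consequently, the bijection (1) and the characterisation of stable procedures (Cornish, 2024, Theorem 5.1 and Proposition 5.5) hold in $\mathsf{AnStoch}$ for every homomorphism, with no continuity assumptions.

## 6 Examples

**Example 6.1.** An action is *smooth* if its orbits are the fibres of a Borel map to $2^{\mathbb N}$. Smooth actions are tame, by Kolmogorov's zero-one law. A continuous action on a Polish space with locally closed orbits is smooth, since each orbit is determined by its closure. This covers continuous actions of compact groups, and algebraic actions of the Euclidean and general linear groups. All of these have orbit maps in $\mathsf{Stoch}$.

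**Example 6.2.** Suppose an action has an ergodic probability measure under which every orbit is null. A universally measurable canonical form would be constant almost everywhere, so none exists. This applies to irrational rotations, to translations of infinite images in $2^{\mathbb Z^d}$, and to permutations of sequences in $\mathbb R^{\mathbb N}$. In particular, neither $\mathsf{Meas}$ nor $\mathsf{Stoch}$ admits all orbit maps.

**Example 6.3.** The infinite symmetric group acts by relabelling on abelian $p$-group structures on $\mathbb N$. This action is tame (Hjorth and Kechris, 1995), although its orbit relation is not Borel (Friedman and Stanley, 1989). It therefore has an orbit map in $\mathsf{Stoch}$, so tameness cannot be replaced by smoothness in Theorem 4.2.

## A Proofs: Background on Markov categories

*Proof of Lemma 2.4.* Suppose a claim holds a.s., and consider the morphism that returns its truth value together with all variables and inputs. Its first marginal is deterministic. By positivity, the truth value may therefore be replaced by $1$ in any later computation.

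For part 1, if $P_1,\dots,P_r$ imply $P$, then $P = P\vee(P_1\wedge\dots\wedge P_r)$ as functions. Replace each $P_i$ by $1$. For part 2, write $u$ as "if $u = v$ then $v$ else $u$", and replace the condition by $1$.

For part 3, fix $n_0\in N$ and an integer $M\ge2$ with $1/M\le\rho(n_0)$. For each $i\in\{1,\dots,M\}$, define a kernel $\kappa_i : \{1,\dots,M\}\to N$ by
$$\kappa_i(i) = \delta_{n_0},\qquad \kappa_i(j) = \frac{M\rho-\delta_{n_0}}{M-1}\quad(j\ne i).$$
It sends the uniform distribution to $\rho$. So for uniform $j$, the claim "$j\neq i$ or $p(\kappa_i(j),x) = 1$" holds a.s. By case analysis on $j$, it defines the same morphism of $(j,x)$ as "$j\ne i$ or $p(n_0,x) = 1$".

Now draw a single uniform $j$ and a single $b\sim p(n_0,x)$. The $M$ claims "$j\neq i$ or $b = 1$" all hold a.s., and together they imply $b = 1$. Hence $p(n_0,-)$ is constantly $1$. Case analysis on $n_0$ completes the proof. ∎

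## B Proofs: An obstruction to orbit maps

Throughout, we work in an extension of $\mathsf{PolStoch}$ with conditionals and case analysis.

### B.1 Finding witnesses

The following lemma uses conditioning to search a countable set.

**Lemma B.1.** *Let $N$ be a nonempty countable discrete space. Let $a,b : N\otimes A\to 2$ satisfy $a(n,x)\le b(n,x)$ a.s., for inputs $n$ and $x$. Then there is $c : A\to N$ such that*
$$a(n,x)\le b(c(x),x)\quad\text{a.s., for inputs } n \text{ and } x.$$

*Proof.* Choose $\rho$ of full support on $N$. Given $x$, draw $n\sim\rho$ and $u\sim a(n,x)$. Let $r : 2\otimes A\to N$ be a conditional of $n$ given $u$ and $x$. Since $u\le b(n,x)$ a.s., we also have $u\le b(r(u,x),x)$ a.s. By case analysis on $u$, this claim is unchanged if $r(u,x)$ is replaced by $c(x) := r(1,x)$. The conclusion therefore holds for $n\sim\rho$. By Lemma 2.4(3), it holds with $n$ as an input. ∎

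### B.2 Proof of Proposition 3.4

*Proof.* We first construct a test for zero. Let $\|x\|$ be the distance from $x$ to $0$ in $\mathbb T$, and set
$$h_m(x) := \min\{1,\max\{0,2^{m+1}\|x\|-1\}\},\qquad a(m,x) := \mathrm{Bernoulli}(h_m(x)).$$
Then $a : \mathbb N\otimes\mathbb T\to2$ is a continuous kernel. Since $h_m(x)>0$ implies $h_{m+1}(x) = 1$, we have $a(m,x)\le a(m+1,x)$ a.s. Apply Lemma B.1 with $b(m,x) = a(m+1,x)$ to obtain $c$, and put
$$z(x) := 1-a(c(x)+1,x).$$
Then $z(0) = 1$, because $a(-,0)$ is constantly $0$. Also,
$$a(m,x)+z(x)\le 1\quad\text{a.s.} \tag{2}$$

Consider two calls $z_1,z_2$ of $z$ at $x$. The value $1-z_2$ is a call of $a(m,x)$ with $m$ supplied by an earlier step. Hence (2) gives
$$z_1\le z_2\quad\text{a.s.} \tag{3}$$
Next, for inputs $n,n',x$, we have
$$z(x-n\theta) = z(x-n'\theta) = 1\ \Longrightarrow\ n = n'\quad\text{a.s.} \tag{4}$$
By case analysis, it suffices to check this for fixed integers $n\ne n'$. Choose $m$ with $2^{-m}\le\|(n-n')\theta\|/2$. By the triangle inequality, at least one of $a(m,x-n\theta)$ and $a(m,x-n'\theta)$ is $1$ a.s. This is an equation in $\mathsf{PolStoch}$, and two applications of (2) now give (4).

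We now search along the orbit. By (3), Lemma B.1 applies with both morphisms equal to $(n,x)\mapsto z(x-n\theta)$. It gives $w : \mathbb T\to\mathbb Z$. Define $d : \mathbb T\to\mathbb Z_\bot$ by
$$m\sim w(x)\qquad v\sim z(x-m\theta)\qquad\text{return } m \text{ if } v = 1, \text{ and } \bot \text{ otherwise}.$$
If $z(x-n\theta) = 1$, then $v = 1$ by the choice of $w$, and $m = n$ by (4). So for inputs $n$ and $x$,
$$z(x-n\theta) = 1\ \Longrightarrow\ d(x) = n\quad\text{a.s.} \tag{5}$$
In particular, $d(0) = 0$.

Finally, take inputs $g$ and $x$ of types $\mathbb Z$ and $\mathbb T$. Consider a call $d(x)$ with internal variables $m,v$, and a separate call $d(x+g\theta)$. Apply (5) with inputs $m+g$ and $x+g\theta$. Its call of $z$ is at $x-m\theta$ and may be taken to be $v$, since $v$ is not used to compute those inputs. Therefore, a.s.,
$$d(x)\ne\bot\ \Longrightarrow\ d(x+g\theta) = g+d(x).$$
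Replacing $(g,x)$ by $(-g,x+g\theta)$ gives the same conclusion from $d(x+g\theta)\neq\bot$. The conclusion is also true when both values are $\bot$, so it holds a.s. By Lemma 2.4(2), it is an equality of morphisms.

Taking $g = 0$ shows that two calls $d_1,d_2$ of $d$ at $x$ agree a.s. Lemma 2.4(2), applied to $(d_1,d_2)$ and $(d_1,d_1)$, shows that $d$ is deterministic. Hence $\ell(x,y) := d(x-y)$ is an offset map. ∎

## C Proofs: Actions that admit orbit maps

Let $E$ be the orbit relation of the action, which is analytic. Besides the basic theory of analytic sets in Kechris (1995), we use the following results.

- **(F1)** If $D$ is Borel, its Vaught transform $D^* := \{x : g\cdot x\in D\text{ for comeagre many }g\}$ is invariant and Borel (Kechris, 1995, Section 16). With Lusin's separation theorem, this shows that disjoint invariant analytic sets are separated by an invariant Borel set.
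- **(F2)** Every analytic relation has a universally measurable uniformisation (Kechris, 1995, Theorem 18.1).
- **(F3)** A coanalytic set is a union of Borel sets $P_\xi$, $\xi<\omega_1$, such that each of its analytic subsets lies in some $P_\xi$ (Kechris, 1995, Theorem 35.23).
- **(F4)** Stabilisers $G_x$ are closed. If $x\mapsto G_x$ is Borel on an invariant Borel set, as a map to the Effros space of closed subsets of $G$, then $E$ is Borel on that set (Becker and Kechris, 1996, Theorem 7.1.2).
- **(F5)** A tame action with Borel orbit relation is smooth (Harrington et al., 1990). A smooth action has a Borel canonical form (Burgess, 1979; Gao, 2009, Section 5.4).
- **(F6)** The Gandy–Harrington topology on a finite power of $\mathbb N^{\mathbb N}$, generated by the $\Sigma^1_1$ sets, has a dense open Polish subspace (Gao, 2009, Section 1.8). For a $\Sigma^1_1$ equivalence relation, disjoint invariant $\Sigma^1_1$ sets are separated by an invariant $\Delta^1_1$ set, and the relation of belonging to the same invariant $\Delta^1_1$ sets is $\Sigma^1_1$ (Harrington et al., 1990, Section 5).

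### C.1 Canonical forms

**Lemma C.1.** *A tame action has a universally measurable canonical form $\sigma$ such that $\sigma\circ f$ is Baire measurable for every Borel map $f$ from a Polish space to $X$.*

*Proof.* We decompose $X$ as in Becker and Kechris (1996, Chapter 7). The graph
$$P := \{(x,G_x) : x\in X\} = \{(x,K) : \forall g\ (g\cdot x = x\iff g\in K)\}$$
is coanalytic. It is invariant under the Borel action $g\cdot(x,K) = (g\cdot x,gKg^{-1})$. Take $P_\xi$ as in (F3). By (F1), choose invariant Borel sets $D_\xi$ with $G\cdot P_\xi\subseteq D_\xi\subseteq P$.

Projection to $X$ is injective on $D_\xi$, so its image $A_\xi$ is invariant and Borel. The sets $A_\xi$ cover $X$. On each of them, $x\mapsto G_x$ has Borel graph and is therefore Borel. By (F4) and (F5), each $A_\xi$ has a Borel canonical form $\sigma_\xi$. Put $\sigma(x) := \sigma_\xi(x)$ for the least $\xi$ with $x\in A_\xi$. This is a canonical form. It is Borel on each $A_\xi$, where only countably many cases occur.

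Let $f : Z\to X$ be Borel. The map $z\mapsto G_{f(z)}$ is measurable for the $\sigma$-algebra generated by the analytic sets. It is therefore Borel on some Borel set $Z_0$, which may be chosen comeagre, or conull for any given probability measure. The set $\{(f(z),G_{f(z)}) : z\in Z_0\}$ is an analytic subset of $P$. Hence $f(Z_0)\subseteq A_\xi$ for some $\xi$, and $\sigma\circ f$ is Borel on $Z_0$. This gives both measurability statements. ∎

### C.2 Invariant sets in products

The next lemma is a form of the Harrington–Kechris–Louveau theorem for a pair of relations (compare Miller, 2012). We include a proof of the case we need.

**Lemma C.2.** *Suppose the action is tame, and let $F\supseteq E$ be a coanalytic equivalence relation. There is an invariant Borel $h : X\to2^{\mathbb N}$ such that $h(x) = h(y)$ implies $x\,F\,y$.*

*Proof.* This is trivial for countable $X$, so assume $X = \mathbb N^{\mathbb N}$. After relativising to a parameter, $E$ is $\Sigma^1_1$ and $F$ is $\Pi^1_1$. Let $h$ list the indicators of the countably many invariant $\Delta^1_1$ sets. By (F6), the relation $\bar E := \{(x,y) : h(x) = h(y)\}$ is $\Sigma^1_1$.

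Give $X$ and $X^2$ their respective Gandy–Harrington topologies. By Lemma C.1 and (F6), $\sigma$ is Baire measurable as a map to $X$ with its usual topology. Its restriction to some comeagre set $K$ is therefore continuous. Both projections $X^2\to X$ are continuous and open, so $K^2$ is comeagre. It thus meets every nonempty $\Sigma^1_1$ subset of $X^2$.

Suppose $\bar E\setminus F$ is nonempty, and choose $(x,y)\in K^2$ in it. Then $\sigma(x)\ne\sigma(y)$. By continuity, there are $\Sigma^1_1$ sets $A\ni x$ and $B\ni y$ such that $\sigma(A\cap K)$ and $\sigma(B\cap K)$ are disjoint. The $\Sigma^1_1$ set $(A\times B)\cap E$ misses $K^2$ and is therefore empty. So the saturations of $A$ and $B$ are disjoint, and an invariant $\Delta^1_1$ set separates them. This contradicts $x\,\bar E\,y$. ∎

**Lemma C.3.** *Suppose the action is tame, and let $\mathcal I$ be the $\sigma$-algebra of invariant Borel sets. For any measurable space $Y$, every $A\in\Sigma_X\otimes\Sigma_Y$ that is invariant in the first coordinate belongs to $\mathcal I\otimes\Sigma_Y$.*

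*Proof.* The set $A$ is generated by countably many rectangles. So $A = (\mathrm{id}\times u)^{-1}(D)$ for a measurable $u : Y\to2^{\mathbb N}$ and a Borel $D\subseteq X\times2^{\mathbb N}$. Replacing $D$ by $D^*$ does not change its invariant sections, so we may assume $D$ is invariant.

Write $x\,F\,x'$ if the sections $D_x,D_{x'}\subseteq 2^{\mathbb N}$ are equal. This relation is coanalytic and contains $E$. Take $h$ from Lemma C.2. The images of $D$ and its complement under $h\times\mathrm{id}$ are disjoint analytic sets, so a Borel set $D'$ separates them. Then $A = (h\times u)^{-1}(D')\in\mathcal I\otimes\Sigma_Y$. ∎

### C.3 $\mathsf{UStoch}$ has conditionals

An object of $\mathsf{UStoch}$ is a universally measurable subset $X$ of a standard Borel space $\bar X$. A morphism $X\to Y$ is a universally measurable map $k$ from $X$ to the space $\mathcal P(\bar Y)$ of probability measures, with $k(Y|x) = 1$ for all $x$.

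Universally measurable maps are closed under composition, and $\nu\mapsto\int f\,d\nu$ is universally measurable for bounded universally measurable $f$ (Bertsekas and Shreve, 1978, Propositions 7.44–7.46). The usual formulas therefore make $\mathsf{UStoch}$ a Markov category extending $\mathsf{BorelStoch}$.

Let $f : A\to X\otimes Y$. Since $\mathsf{BorelStoch}$ has conditionals (Fritz, 2020, Section 11), the sampling kernel $\mathcal P(\bar X\times\bar Y)\to\bar X\otimes\bar Y$ has a Borel conditional $r_0$. Put $r(x,a) := r_0(x,f(a))$. For each $a$, this gives $Y$ full measure for almost every $x$ under the first marginal of $f(a)$. On the universally measurable set where it does not, replace it by a fixed point mass in $Y$. The result is a conditional of $f$. (If $Y$ is empty then so is $A$, and there is nothing to prove.)

### C.4 Proof of Theorem 4.2

*Proof.* **(1) implies (2).** This is Lemma C.1.

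**(2) implies (3), which implies (4).** The set $Q := \{x : \sigma(x) = x\}$ is universally measurable, and $\sigma : X\to Q$ is onto. An invariant $k : X\otimes Y\to Z$ satisfies $k(x,y) = k(\sigma(x),y)$. It therefore factors uniquely through $\sigma\otimes\mathrm{id}$, by restriction to $Q\times Y$. Appendix C.3 then gives (4).

**(1) implies (5) and (6).** Let $q : X\to(X,\mathcal I)$ be the identity on points. If $k : X\otimes Y\to Z$ is an invariant kernel, each $k(B|-)$ is $\mathcal I\otimes\Sigma_Y$-measurable by Lemma C.3. So $k$ itself gives the unique factorisation. The same argument applies to measurable functions.

For the converses, suppose $\iota$ witnesses that the action is not tame. The sets
$$\{(g\cdot\iota(s),s') : g\in G,\ s\,E_0\,s'\},\qquad \{(g\cdot\iota(s),s') : g\in G,\ \neg(s\,E_0\,s')\}$$
are disjoint, analytic, and invariant in the first coordinate. By (F1), there is a Borel $t : X\times2^{\mathbb N}\to2$, invariant in its first input, with
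$$t(\iota(s),s') = \mathbb 1[s\,E_0\,s'].$$
In any of the categories considered, an orbit map $q$ gives $t = t'\circ(q\otimes\mathrm{id})$ for some $t'$. Let $\mu$ be the fair coin measure on $2^{\mathbb N}$.

**(5) and (6) fail.** In the case of $\mathsf{Meas}$, regard $q$ and $t'$ as Dirac kernels. For measurable $B$, the function $s\mapsto q(B|\iota(s))$ is $E_0$-invariant, so it is $\mu$-a.e. constant by the zero-one law. For independent $s,s'\sim\mu$, the distributions of $(q(\iota(s)),s)$ and $(q(\iota(s)),s')$ therefore agree on rectangles and are equal. But $t'$ sends the first to $1$ and the second to $0$.

**(4) fails.** Let $\mathbb Z$ act on $2^{\mathbb N}$ by $2$-adic addition. This action is free and preserves $\mu$. On the invariant conull set of sequences that are not eventually constant, its orbits are the $E_0$-classes. By (F2), there are universally measurable maps $g_n$ from this set to $G$ with
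$$\iota(n+s) = g_n(s)\cdot\iota(s).$$
Intersecting countably many conull sets gives a $\mathbb Z$-invariant conull Borel set $S$ on which every $g_n$ is Borel.

On $\mathbb Z\times S$, the last display is an equation in $\mathsf{BorelStoch}$, so it holds in the extension. Since $q$ is $G$-invariant, the deterministic morphism $q\circ\iota|_S$ is $\mathbb Z$-invariant. The orbit test of $S$ is $t(\iota(s),s') = t'(q(\iota(s)),s')$, contradicting Proposition 3.3. ∎

## D Proofs: A Markov category with all orbit maps

*Proof of Theorem 5.2.* **Markov structure.** The relation $\approx_F$ is an equivalence relation, with transitivity given by gluing couplings. The set $\{\pi : \pi(F) = 1\}$ is analytic (Kechris, 1995, Theorem 29.26). So $\approx_F$ is analytic, and by (F2) a witnessing coupling can be chosen as a universally measurable function of its marginals.

Suppose Borel kernels $k,k'$ satisfy $k(x)\approx_Fk'(x')$ whenever $x\,E\,x'$. Integrating the chosen couplings against a coupling concentrated on $E$ gives
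$$\mu\approx_E\mu'\ \Longrightarrow\ k\circ\mu\approx_F k'\circ\mu'. \tag{6}$$
Hence composition is well defined. The monoidal product is well defined by taking products of couplings. The structure morphisms respect the relations, and the axioms are inherited from $\mathsf{BorelStoch}$. Since $\approx_{=}$ is equality, the objects $(X,=)$ form a full subcategory isomorphic to $\mathsf{BorelStoch}$.

**Positivity.** A morphism $k$ into $(Y,F)$ is deterministic exactly when each $\nu = k(x)$ is concentrated on one $F$-class. Indeed, determinism gives a coupling of $(y,y)$, where $y\sim\nu$, with $(y_1,y_2)\sim\nu\otimes\nu$, such that $y_1\,F\,y\,F\,y_2$ almost surely. Then $(\nu\otimes\nu)(F) = 1$, and Fubini's theorem gives a conull class. Conversely, if there is a conull class then any coupling works.

Suppose the first marginal of a morphism $f$ into a product is deterministic. Couple $f(a)$ with the product of its marginals by keeping the second coordinate and resampling the first independently. The two first coordinates are almost surely equivalent. So $f$ equals the product of its marginals, which is positivity.

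**Orbit maps.** We treat any pair of deterministic morphisms $f,f' : (W,D)\to(X,E)$. Let $E'$ be the equivalence relation generated by $E$ and
$$R := \{(x,x') : \exists w\ \ f(w)\approx_E\delta_x\ \text{and}\ f'(w)\approx_E\delta_{x'}\}.$$
Both $R$ and $E'$ are analytic. By determinism, every $w$ contributes a pair to $R$. Let $q : (X,E)\to(X,E')$ be the identity kernel, which is deterministic and satisfies $q\circ f = q\circ f'$.

Let $k$ be a morphism out of $(X,E)\otimes(Y,F)$. By (6), we have $k\circ(f\otimes\mathrm{id}) = k\circ(f'\otimes\mathrm{id})$ if and only if $k(x,y)\approx k(x',y)$ for all $(x,x')\in R$ and all $y$. This holds if and only if the same kernel defines a morphism out of $(X,E')\otimes(Y,F)$. The factorisation is unique because equality of morphisms is defined pointwise. Taking $f$ to be an action and $f'$ the projection shows that $q$ is an orbit map. ∎
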